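# A level method with sampled approximate linearizations for convex optimization with many constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a Lipschitz convex function under $N$ Lipschitz convex constraints over a convex set of known radius. Each function has its own oracle, which returns affine minorants with an unknown error $\epsilon_i$. We show that a randomized level bundle method reaches every error floor $\epsilon_i$ to within a relative tolerance $1/\kappa_i$, with high probability, after $O(\sum_i\kappa_i^{2/3}+\max_i\kappa_i^2)$ oracle calls, up to logarithmic factors. For equal tolerances this is $N\kappa^{2/3}+\kappa^2$, against $N\kappa^2$ when all constraints are evaluated at each trial point. The method is invariant under rescaling of the constraints and needs no Slater point, penalty parameter or Lipschitz constants. In high dimension, its expected cost is optimal up to logarithmic factors for every assignment of prices to the oracles.

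A variant minimizes the maximum of $N$ functions with $O(N\kappa^{2/3}+\kappa^2)$ expected calls and no logarithmic factor, provided that a Lipschitz bound is known and the reported values depend only on the query point. This order is sharp in high dimension, and the bound is new even for exact oracles. In contrast, for a relative Slater margin $1/\kappa$, finding a point at which all the inexact oracles *report* feasibility may take order $N\kappa^2$ calls. We apply the method to column generation with many approximately solved pricing problems.

**Key words.** nondifferentiable optimization, level bundle methods, approximate subgradients, oracle complexity, constraint sampling, column generation

**AMS subject classifications.** 65K05, 90C25, 90C60

## 1. Introduction

Consider the convex program

$$f_*:=\inf\{f(u): h_i(u)\le0,\ i=1,\dots,N,\ u\in C\},\tag{1.1}$$

where $N\ge1$ and $C$ is a known closed convex set in the Euclidean space $\mathbb R^m$, with $0\in C\subset\{u:|u|\le R\}$ for a known $R>0$. Put $h_0:=f$. Each $h_i$, $i=0,\dots,N$, is convex and $L_i$-Lipschitzian on $C$, with $L_i>0$, and is available only through its own *oracle*. Called at $u\in C$, oracle $i$ returns an affine function $\ell$ such that

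$$\ell\le h_i\ \text{ on } C,\qquad \ell(u)\ge h_i(u)-\epsilon_i,\qquad|\nabla\ell|\le L_i.\tag{1.2}$$

The errors $\epsilon_i\ge0$ are unknown and need not be small. An answer may depend on everything that has happened so far, but not on future random choices of the method. Given $\kappa_i\ge1$, we look for $\bar u\in C$ with

$$f(\bar u)\le f_*+\epsilon_0+\delta_0,\qquad h_i(\bar u)\le\epsilon_i+\delta_i\quad(i\ge1),\qquad\text{where }\delta_i:=L_iR/\kappa_i.\tag{1.3}$$

For one constraint with a Slater point, the method of centers of Kiwiel [Kiw08] attains the floors $\epsilon_0$ and $\epsilon_1$ asymptotically. That paper gives no efficiency estimate, and it reports that the method is sensitive to the scaling of the constraint. Several constraints are covered by taking their maximum, which is the usual device in constrained bundle methods (cf. [LNN95, vAO14]). Every trial point then costs $N$ calls. For $\kappa_i\equiv\kappa$, order $\kappa^2$ trial points are needed in the worst case [NeY83], so the total is of order $N\kappa^2$. In column generation, which motivated [Kiw08], these calls are the solutions of $N$ pricing problems (see, e.g., [Sav97]).

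We ask how often each oracle really has to be called when neither its accuracy nor its scale is known. There are three main results.

First, (1.3) can be reached with probability $1-\alpha$ (unless infeasibility is correctly detected) while calling oracle $i$

$$O\Big(J\big[\kappa_i^{2/3}\ln(NJ/\alpha)+\theta_i\kappa_i^2\big]\Big)\tag{1.4}$$

times in expectation, where $J=\lceil\log_2(4\kappa_0)\rceil$, $\theta_i\ge0$ and $\sum_i\theta_i\le1$ (Theorem 3.5). Thus the quadratic term is shared among the oracles, and apart from its share each constraint costs only the power $2/3$ of its own $\kappa_i$. If calls to different oracles have different prices, the expected cost is optimal up to logarithmic factors for large $m$ and $\kappa_i\ge4$, although the method never sees the prices (Theorem 5.2).

Second, suppose that a common Lipschitz bound is known and that the reported values depend only on the query point, as in [Kiw08, (1.3)]. Then $\max_{i\ge1}h_i$ can be minimized with $O(N\kappa^{2/3}+\kappa^2)$ expected calls (Theorem 4.3). For large $m$, this determines the complexity of that problem up to an absolute constant.

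Third, these savings are impossible for a method that waits until the oracles report feasibility, which is how phase 2 is entered in [Kiw08]. For large $m$, a relative Slater margin $1/\kappa$ and errors of the same order, finding such a point takes $\Omega(N\kappa^2)$ calls in the worst case (Theorem 5.3). Yet a point with $h_i\le\epsilon_i$ for all $i$, which is all that such reports certify, costs only $O(N\kappa^{2/3}+\kappa^2)$ calls.

The closest earlier work concerns the maximum of $N$ functions with *exact* oracles and a common Lipschitz constant. Carmon, Jambulapati, Jin and Sidford [CJJS21] discovered the exponent $2/3$ for this problem. They proved the lower bound $\Omega(N\kappa^{2/3}+\kappa^2)$ and an upper bound $N\kappa^{2/3}+\kappa^{8/3}$ up to logarithms. Asi et al. [ACJ+21, Thm. 4] improved the latter to

$$O\big([N(\kappa\ln N)^{2/3}+\kappa^2]\ln^2\kappa\big).$$

See [CJJS24] for smooth functions and [GPB26] for another sampling scheme with exact values. The methods of [CJJS21, ACJ+21] accelerate a proximal point iteration on a softmax function, whose weights change by large factors when the errors exceed the tolerance. Moreover, acceleration tends to accumulate oracle errors [DGN14], and the general reduction of [KMJB24], for a related oracle model, loses a term proportional to the number of calls. For general oracles (1.2) we know of no earlier dimension-free bound below $N\kappa^2$. For exact oracles, our contributions are the separate counts (1.4) and the removal of all logarithms.

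We use neither smoothing nor acceleration. Sampling controls the average violation of each constraint along the iterates, but only after the violation is truncated at a small height. A few aggregate cuts force the trajectory to move slowly, on all time scales at once, around at least half of the iterates. At those iterates the truncation loses only a constant factor (Lemma 2.3), and we return their mean.

Several ingredients are borrowed. The projection step goes back to [Hau68] and to the level methods of [LNN95, Kiw95, BTN05]. Projecting on the cut of a random constraint comes from [Pol01, Ned11]. Reweighting violated constraints is due to Clarkson [Cla95]. We use the importance weights of [ACFS02], and related rules appear in [CGP16, ShW16]. Trading the size of violations against a monotone energy resembles the width reduction of [CKM+11].

Section 2 describes the method for a fixed objective level, and section 3 proves (1.4). The variant without logarithms is in section 4, the lower bounds are in section 5, and column generation is treated in section 6.

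## 2. The sampling level method

### 2.1. Level sets and cuts

Fix a *level* $\tau\in\mathbb R\cup\{\infty\}$. Put $\tau_0:=\tau$ and $\tau_i:=0$ for $i\ge1$, and define

$$U_\tau:=\{u\in C:h_i(u)\le\tau_i,\ i=0,\dots,N\},\qquad\psi_i(u):=[h_i(u)-\tau_i-\epsilon_i]_+/L_i.\tag{2.1}$$

The functions $\psi_i$ are convex and $1$-Lipschitzian on $C$. They are used only in the analysis.

An answer $\ell$ of oracle $i$ at $u$ defines the *cut* $H:=\{v:\ell(v)\le\tau_i\}$, which is a halfspace, $\mathbb R^m$ or $\emptyset$. By (1.2),

$$U_\tau\subset H\qquad\text{and}\qquad\operatorname{dist}(u,H)\ge[\ell(u)-\tau_i]_+/L_i\ge\psi_i(u).\tag{2.2}$$

### 2.2. Projections with aggregate cuts

Let $u^0:=0$. With each iterate $u^j$ we associate the *aggregate cut*

$$D_j:=\{u:\langle u^j,u-u^j\rangle\ge0\}.$$

Given a closed convex set $H_k$ and an index set $J_k$ with $k\in J_k\subset\{0,\dots,k\}$, the next iterate is

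$$u^{k+1}:=\arg\min\Big\{|u|:u\in C\cap H_k\cap\bigcap_{j\in J_k}D_j\Big\}.\tag{2.3}$$

We write $a_k:=\operatorname{dist}(u^k,H_k)$ and $d_k:=|u^{k+1}|^2-|u^k|^2$.

**Lemma 2.1.** (i) *If subproblem (2.3) is infeasible, then $C\cap H_0\cap\dots\cap H_k=\emptyset$.*

(ii) *If it is feasible, then $|u^{k+1}-u^j|^2\le|u^{k+1}|^2-|u^j|^2$ for all $j\in J_k$. In particular, $a_k^2\le d_k$. Moreover, $\sum_{l=0}^kd_l\le R^2$.*

*Proof.* (i) Let $S_k:=C\cap H_0\cap\dots\cap H_k$. We show by induction that $S_k$ lies in the feasible set of subproblem $k$. We have $D_0=\mathbb R^m$. For $1\le j\le k$, the optimality condition for $u^j$ says that $D_j$ contains the feasible set of subproblem $j-1$. Hence $D_j\supset S_{j-1}\supset S_k$.

(ii) We have

$$|u^{k+1}-u^j|^2=|u^{k+1}|^2-|u^j|^2-2\langle u^j,u^{k+1}-u^j\rangle,$$

and $u^{k+1}\in D_j$. Taking $j=k$ and using $u^{k+1}\in H_k$ gives $a_k^2\le d_k$. The sum telescopes to $|u^{k+1}|^2\le R^2$. ∎

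### 2.3. Quiet iterations and truncated averages

Let $K=2^q$ be the number of iterations. A *block* is a set $I=\{j,\dots,j+2^p-1\}\subset\{0,\dots,K-1\}$, where $0\le p\le q$ and $2^p$ divides $j$. Any two blocks are nested or disjoint. At iteration $k$ we keep the aggregate cuts from the beginnings of the blocks that contain $k$:

$$J_k:=\{2^p\lfloor k/2^p\rfloor:p=0,\dots,q\}.\tag{2.4}$$

For the rest of this subsection, assume that all $K$ subproblems are feasible, and let $d(I):=\sum_{k\in I}d_k$. The set of *quiet* iterations and the mean of the quiet iterates are

$$G:=\{k:d(I)\le2R^2|I|/K\text{ for every block }I\ni k\},\qquad\bar u:=\frac1{|G|}\sum_{k\in G}u^k.\tag{2.5}$$

Part (i) of the next lemma is the dyadic form of the Hardy–Littlewood maximal inequality.

**Lemma 2.2.** (i) $|G|\ge K/2$.

(ii) *If a block $I$ meets $G$, then $|u^k-u^l|\le R(8|I|/K)^{1/2}$ for all $k,l\in I$.*

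*Proof.* (i) The complement of $G$ is the disjoint union of the maximal blocks that satisfy $|I|<Kd(I)/(2R^2)$. By Lemma 2.1(ii), their total size is at most $K/2$.

(ii) Let $j$ be the first element of $I$. If $k\in I$ and $k>j$, then $j\in J_{k-1}$. Lemma 2.1(ii) gives $|u^k-u^j|^2\le d(I)\le2R^2|I|/K$. Now use the triangle inequality. ∎

The following lemma is the source of the exponent $2/3$.

**Lemma 2.3.** *Let $\psi:C\to\mathbb R_+$ be convex and $1$-Lipschitzian. Let $\kappa\ge1$, $K\ge2\kappa^{2/3}$ and $r:=2R\kappa^{-1/3}$. If*

$$\frac1K\sum_{k=0}^{K-1}\min\{\psi(u^k),r\}\le\frac R{4\kappa},\tag{2.6}$$

*then $\psi(\bar u)\le R/\kappa$.*

*Proof.* Since $1\le K\kappa^{-2/3}/2\le K$, there is a block length $n$ with

$$\kappa^{-2/3}/4<n/K\le\kappa^{-2/3}/2.$$

Let $k\in G$, and let $I$ be the block of length $n$ that contains $k$. Some $l\in I$ has $\psi(u^l)<r$, for otherwise the left side of (2.6) would be at least $rn/K>R/(2\kappa)$. By Lemma 2.2(ii), $|u^k-u^l|\le r$. Hence $\psi(u^k)\le2r$, and therefore

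$$\psi(u^k)\le2\min\{\psi(u^k),r\}\qquad\text{for all }k\in G.$$

By convexity and Lemma 2.2(i), $\psi(\bar u)$ is at most four times the left side of (2.6). ∎

### 2.4. The method

It remains to choose the oracles so that (2.6) holds for every $\psi_i$. Each oracle gets a small fixed rate of calls, and an additional rate that grows with the violations it has reported.

**Algorithm 2.4.**

*Step 0 (initialization).* Given $\tau$, $\kappa_0,\dots,\kappa_N\ge1$ and $\alpha\in(0,1)$, set $\Gamma:=3\cdot2^{10}$ and

$$\Lambda:=\ln\frac{N+2}\alpha,\qquad\beta_i:=64\Lambda\kappa_i^{2/3},\qquad\gamma_i:=\Gamma\kappa_i^2,\qquad r_i:=2R\kappa_i^{-1/3}.$$

Let $K$ be the least power of $2$ with $K\ge\sum_{i=0}^N\beta_i+\max_i\gamma_i$. Set $u^0:=0$, $k:=0$, and the *scores* $s_i^0:=0$.

*Step 1 (oracle selection).* For $i=0,\dots,N$, set

$$w_i^k:=\frac{\exp s_i^k}{\sum_j\exp s_j^k},\qquad n_i^k:=\beta_i+\gamma_iw_i^k.$$

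Select $i_k=i$ with probability $n_i^k/K$. With the remaining probability select no oracle.

*Step 2 (oracle call).* If an oracle was selected, call it at $u^k$ and let $H_k$ be its cut. Otherwise set $H_k:=\mathbb R^m$.

*Step 3 (projection).* Solve (2.3) with $J_k$ given by (2.4). If it is infeasible, stop and report that $U_\tau=\emptyset$.

*Step 4 (score update).* If $i=i_k$ was selected, set

$$s_i^{k+1}:=s_i^k+z_k,\qquad z_k:=\frac{32\Lambda\kappa_i\min\{a_k,r_i\}}{R\,n_i^k}.\tag{2.7}$$

All other scores stay unchanged.

*Step 5 (loop).* Increase $k$ by $1$. If $k<K$, go to Step 1. Otherwise return $\bar u$ of (2.5).

*Remark 2.5.* (i) Step 1 is well defined because $\sum_in_i^k\le K$. In Step 4 we have $0\le z_k\le1$, since $32\Lambda\kappa_ir_i/R=\beta_i\le n_i^k$.

(ii) An answer enters the method only through its cut. Multiplying any constraint and its answers by a positive number therefore leaves the run unchanged. Neither $L_i$ nor $\epsilon_i$ is used.

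(iii) Subproblem (2.3) has at most $q+2$ linear constraints besides $u\in C$. If $a_k=0$, its solution is $u^k$, because $J_k\setminus\{k\}\subset J_{k-1}$.

(iv) Besides the scores, only $O(\log K)$ vectors need be stored. Each unfinished block keeps the sum and the number of its surviving iterates. When the block ends, these are discarded if the test in (2.5) fails, and are passed to the parent block otherwise.

## 3. Efficiency

Let $\mathcal F_k$ denote the history before the selection at iteration $k$. Random variables attached to iterations that are not executed are taken to be zero.

### 3.1. Bounding the scores

We need two standard martingale inequalities.

**Lemma 3.1.** *Let $X_k\in[0,1]$ be $\mathcal F_{k+1}$-measurable, and let $\mu_k:=\mathbb E[X_k\mid\mathcal F_k]$ for $0\le k<K$. Then each of the inequalities*

$$\sum_kX_k\le2\sum_k\mu_k+\Lambda,\qquad\sum_k\mu_k\le2\sum_kX_k+2\Lambda\tag{3.1}$$

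*fails with probability at most $e^{-\Lambda}$.*

*Proof.* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Conditioning successively shows that $\exp\sum_k(X_k-2\mu_k)$ and $\exp\sum_k(\mu_k/2-X_k)$ have expectation at most $1$. Apply Markov's inequality. ∎

**Lemma 3.2.** *Outside an event of probability at most $e^{-\Lambda}$, if Algorithm 2.4 returns a point, then $s_i^K\le3\Lambda$ for all $i$.*

*Proof.* Let $W_k:=\sum_i\exp s_i^k$. Put $y_k:=\kappa_iw_i^k/n_i^k$ if $i_k=i$, and $y_k:=0$ if no oracle is selected. When $i_k=i$, we have $z_k\le1$, so

$$\frac{W_{k+1}}{W_k}=1+w_i^k(e^{z_k}-1)\le1+2w_i^kz_k\le\exp(64\Lambda y_ka_k/R).$$

By Lemma 2.1(ii), $\sum_ka_k^2\le R^2$. Since $W_0=N+1$, the Cauchy–Schwarz inequality gives

$$s_i^K\le\ln W_K\le\Lambda+64\Lambda\Big(\sum_ky_k^2\Big)^{1/2}.\tag{3.2}$$

From $(n_i^k)^2\ge\beta_i\gamma_iw_i^k$ and $\beta_i\ge\Lambda$ we get $y_k^2\le1/(\Lambda\Gamma)$. From $n_i^k\ge\gamma_iw_i^k$ we get, at every executed iteration,

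$$\mathbb E[y_k^2\mid\mathcal F_k]=\frac1K\sum_i\frac{\kappa_i^2(w_i^k)^2}{n_i^k}\le\frac1{\Gamma K}.$$

Apply the first inequality of (3.1) to $X_k:=\Lambda\Gamma y_k^2$. Outside an event of probability at most $e^{-\Lambda}$, it yields $\sum_ky_k^2\le3/\Gamma=2^{-10}$. The right side of (3.2) is then at most $3\Lambda$. ∎

### 3.2. The case of a fixed level

**Theorem 3.3.** *Under the assumptions of section 1, Algorithm 2.4 has the following properties.*

(i) *If it stops at Step 3, then the cuts it has generated have no common point in $C$, and $U_\tau=\emptyset$.*

(ii) *With probability at least $1-\alpha$, it either stops at Step 3 or returns $\bar u\in C$ such that $h_i(\bar u)\le\tau_i+\epsilon_i+\delta_i$ for $i=0,\dots,N$.*

(iii) *It makes at most $K\le2(\sum_i\beta_i+\max_i\gamma_i)$ calls. The expected number of calls to oracle $i$ is at most $\beta_i+\theta_i\gamma_i$, where $\theta_i\ge0$ and $\sum_i\theta_i\le1$.*

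*Proof.* (i) Combine Lemma 2.1(i) with (2.2).

(ii) Fix $i$. Let $X_k:=0$ unless $i_k=i$, in which case

$$X_k:=\frac{32\Lambda\kappa_i\min\{\psi_i(u^k),r_i\}}{R\,n_i^k}\in[0,1].$$

This variable is determined by $\mathcal F_k$ and $i_k$, whatever the oracle answers. If the run is completed, then

$$\sum_k\mathbb E[X_k\mid\mathcal F_k]=\frac{32\Lambda\kappa_i}R\,M_i,\qquad\text{where }M_i:=\frac1K\sum_k\min\{\psi_i(u^k),r_i\}.$$

By (2.2), $a_k\ge\psi_i(u^k)$ whenever $i_k=i$. Hence $\sum_kX_k\le s_i^K$.

Exclude the exceptional event of Lemma 3.2 and, for each $i$, the event that the second inequality of (3.1) fails. The total probability excluded is at most $(N+2)e^{-\Lambda}=\alpha$. On the remaining event, a completed run satisfies

$$32\Lambda\kappa_iM_i/R\le2\cdot3\Lambda+2\Lambda,$$

that is, $M_i\le R/(4\kappa_i)$ for every $i$. Since $K\ge\beta_i\ge2\kappa_i^{2/3}$, Lemma 2.3 gives $\psi_i(\bar u)\le R/\kappa_i$. By (2.1), this is the assertion.

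(iii) Each iteration makes at most one call. Sum the probabilities $n_i^k/K$ over the executed iterations, and take $\theta_i:=\mathbb E\big[K^{-1}\sum_kw_i^k\big]$. ∎

### 3.3. The case of an unknown optimal value

A report that $U_\tau=\emptyset$ is correct regardless of the oracle errors. We may therefore search for the level by bisection.

**Algorithm 3.4.** Let $J:=\lceil\log_2(4\kappa_0)\rceil$. Every run of Algorithm 2.4 below uses $2\kappa_0$ in place of $\kappa_0$, and $\alpha/(J+1)$ in place of $\alpha$.

*Step 0 (feasibility).* Run Algorithm 2.4 with $\tau=\infty$. If it reports $U_\infty=\emptyset$, stop: (1.1) is infeasible. Otherwise let $\bar u$ be its output.

*Step 1 (initial interval).* Call oracle $0$ at $\bar u$ to get $\ell$. Set $\tau_{\rm up}:=\ell(\bar u)$ and $\tau_{\rm low}:=\ell(\bar u)-2R|\nabla\ell|$.

*Step 2 (bisection).* Repeat the following $J$ times. Run Algorithm 2.4 with $\tau:=(\tau_{\rm low}+\tau_{\rm up})/2$. If it reports $U_\tau=\emptyset$, set $\tau_{\rm low}:=\tau$. Otherwise set $\tau_{\rm up}:=\tau$ and replace $\bar u$ by its output.

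*Step 3 (output).* Return $\bar u$ and $\tau_{\rm low}$.

**Theorem 3.5.** *Under the assumptions of section 1, Algorithm 3.4 has the following properties.*

(i) *A report of infeasibility is always correct, and a returned $\tau_{\rm low}$ always satisfies $\tau_{\rm low}\le f_*$.*

(ii) *With probability at least $1-\alpha$, it either reports infeasibility or returns $\bar u\in C$ with*

$$f(\bar u)\le\tau_{\rm low}+\epsilon_0+\delta_0,\qquad h_i(\bar u)\le\epsilon_i+\delta_i\quad(i\ge1).\tag{3.3}$$

*In the latter case (1.3) holds.*

(iii) *The total number of calls is always*

$$O\Big(J\Big[\ln(NJ/\alpha)\sum_{i=0}^N\kappa_i^{2/3}+\max_i\kappa_i^2\Big]\Big).$$

*The expected number of calls to oracle $i$ is bounded by (1.4), for some $\theta_i\ge0$ that depend on the instance and satisfy $\sum_i\theta_i\le1$. The implied constants are absolute.*

*Proof.* (i) At Step 1 we have $\tau_{\rm low}\le\min_C\ell\le f_*$. Later, $\tau_{\rm low}$ is set only to levels for which $U_\tau=\emptyset$, by Theorem 3.3(i). The same result justifies Step 0.

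(ii) Apply Theorem 3.3(ii) to each run, conditionally on the preceding runs. With probability at least $1-\alpha$, its conclusion holds for all of them. In that case, from Step 1 on, $\bar u$ satisfies the constraint bounds in (3.3) and

$$f(\bar u)\le\tau_{\rm up}+\epsilon_0+\delta_0/2.$$

At Step 1 itself this follows from (1.2). At the end, $\tau_{\rm up}-\tau_{\rm low}\le2^{1-J}L_0R\le\delta_0/2$.

(iii) Add the bounds of Theorem 3.3(iii) over the at most $J+1$ runs, average their numbers $\theta_i$, and count the call at Step 1. ∎

*Remark 3.6.* Suppose that $C\ni0$ is unbounded, the bounds $L_i$ hold on all of $C$, and (1.1) is feasible. For $n=2,3,\dots$, apply Algorithm 3.4 on $C\cap\{|u|\le n\}$ with $\kappa_i=n^2$ and $\alpha=n^{-2}$. The optimal values of the truncated problems decrease to $f_*$. By the Borel–Cantelli lemma, the outputs almost surely satisfy

$$\limsup_nf(\bar u^n)\le f_*+\epsilon_0,\qquad\limsup_nh_i(\bar u^n)\le\epsilon_i\quad(i\ge1).$$

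So for globally Lipschitzian data, the asymptotic accuracy of [Kiw08] is obtained without a Slater point.

## 4. A modification without logarithmic factors

In this section we minimize a maximum:

$$h_*:=\min_{u\in C}\max_{1\le i\le N}h_i(u),\qquad N\ge2.$$

We make two additional assumptions. First, a bound $L\ge\max_iL_i$ is known. Second, the oracles have *fixed values*: there are functions $\tilde h_i$ such that every answer of oracle $i$ at $u$ satisfies $\ell(u)=\tilde h_i(u)$. The functions $\tilde h_i$ need not be convex or continuous. Every exact oracle has fixed values.

### 4.1. Sweeps at random times

We now call all the oracles at a few randomly chosen iterates, and average only those iterates. For $\tau\in\mathbb R$ and $\rho\in(0,R/6]$, let

$$\chi_i(u):=[\tilde h_i(u)-\tau-L\rho]_+/L.$$

**Procedure 4.1.**

*Step 0 (initialization).* Set $T:=\lceil(40R/\rho)^{2/3}\rceil$, $M:=\max\{N,T^2\}$ and $r:=4R/\sqrt T$. Note that $T>16$, so $r<R$. Set $u^0:=0$, $k:=t:=0$, and $s_i:=0$ for $i=1,\dots,N$.

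*Step 1 (branching).* Set $w_i:=\exp s_i/\sum_j\exp s_j$. With probability $1/(M+1)$ go to Step 3.

*Step 2 (sample).* Draw $i$ with probability $(w_i+1/N)/2$, and call oracle $i$ at $u^k$ to get $\ell$. If $\chi_i(u^k)>0$, solve (2.3) with $H_k:=\{\ell\le\tau\}$ and $J_k:=\{k\}$; stop if it is infeasible, and increase $k$ by $1$ otherwise. Go to Step 1.

*Step 3 (sweep).* Increase $t$ by $1$, set $v^t:=u^k$, and call all the oracles at $v^t$. For every $i$, set

$$x_i^t:=\min\{\chi_i(v^t)/r,1\},\qquad s_i:=s_i+\tfrac12x_i^t\ln N.$$

If $t<T$, go to Step 1.

*Step 4 (acceptance test).* Let $G:=\{t\le T:x_i^t<1\text{ for all }i\}$. If $G\ne\emptyset$ and $r\sum_{t\in G}x_i^t\le\rho|G|$ for all $i$, return $\bar u:=|G|^{-1}\sum_{t\in G}v^t$. Otherwise declare the run *inconclusive*.

**Lemma 4.2.** (i) *A stop at Step 2 implies $\tau\le h_*$. A returned point satisfies $h_i(\bar u)\le\tau+2L\rho+\epsilon_i$ for all $i$.*

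(ii) *The expected number of calls is at most $T(N+M)$. At most $1+R^2/\rho^2$ subproblems are solved.*

(iii) *The run is inconclusive with probability at most $1/2$.*

*Proof.* (i) Every $H_k$ contains the set $\{u\in C:\max_ih_i(u)\le\tau\}$, so the first claim follows from Lemma 2.1(i). For $t\in G$ we have $\chi_i(v^t)=rx_i^t$, and hence

$$h_i(v^t)\le\tau+L\rho+Lrx_i^t+\epsilon_i.$$

Average over $G$ and use convexity.

(ii) On average, at most $M$ samples are drawn before each sweep. Whenever a subproblem is solved, we have

$$a_k\ge\chi_i(u^k)+\rho.\tag{4.1}$$

The second claim thus follows from Lemma 2.1(ii).

(iii) At each visit to Step 1, define

$$\Phi:=\sum_i(w_i+1/N)\min\{\chi_i(u^k),R\}^2.$$

Let $Y$ be the sum of $\Phi$ over the visits that lead to a sweep. Let $Z$ be the sum of $\min\{\chi_i(u^k),R\}^2$ over the calls made at Step 2. By (4.1) and Lemma 2.1(ii), $Z\le2R^2$, where one term $R^2$ accounts for a final infeasible subproblem.

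Because the values are fixed, $\Phi$ is determined before the branch is chosen. The conditional expected contribution of a visit is therefore $\Phi/(M+1)$ to $Y$, and $M\Phi/(2(M+1))$ to $Z$. Summing over the visits gives

$$\mathbb EY=2\,\mathbb EZ/M\le4R^2/M.$$

So $Y\le8R^2/M$ with probability at least $1/2$. We show that if this bound holds and Step 4 is reached, then the test succeeds.

Let $w^t$ be the weights just before sweep $t$. Since $r<R$ and $r^2=16R^2/T$,

$$\sum_t\sum_i(w_i^t+1/N)(x_i^t)^2\le Y/r^2\le T/(2M).\tag{4.2}$$

As $M\ge N$, it follows that $\sum_t\sum_i(x_i^t)^2\le T/2$. Hence $|G|\ge T/2$.

Put $\nu:=\frac12\ln N$. The power series of the exponential gives $e^{\nu x}\le1+\nu x+\sqrt Nx^2$ for $x\in[0,1]$. Following $\ln\sum_j\exp s_j$ through the sweeps, we obtain for every $i$

$$\begin{aligned}\nu\sum_tx_i^t&\le\ln N+\nu\sum_t\sum_jw_j^tx_j^t+\sqrt N\sum_t\sum_jw_j^t(x_j^t)^2\\&\le\ln N+\nu\Big(\frac{T^2}{2M}\Big)^{1/2}+\frac{\sqrt N\,T}{2M}\\&\le\ln N+\frac\nu{\sqrt2}+\frac12.\end{aligned}$$

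The second line uses (4.2) and the Cauchy–Schwarz inequality. The third uses $M\ge T^2$ and $M\ge\sqrt N\,T$. Dividing by $\nu$ gives

$$\sum_tx_i^t\le2+\frac1{\sqrt2}+\frac1{\ln2}<5.$$

Therefore $r\sum_{t\in G}x_i^t/|G|\le10r/T=40R/T^{3/2}\le\rho$. ∎

### 4.2. Minimizing the maximum

**Theorem 4.3.** *Suppose that $N\ge2$, the oracles satisfy (1.2) and have fixed values, and $L$ is known. For every $\kappa\ge1$ there is a randomized method that terminates almost surely, and whose output $\bar u\in C$ always satisfies*

$$h_i(\bar u)\le h_*+\epsilon_i+LR/\kappa,\qquad i=1,\dots,N.$$

*It makes $O(N\kappa^{2/3}+\kappa^2)$ calls in expectation. It solves $O(\kappa^2)$ subproblems (2.3) in expectation, and needs the slopes $\nabla\ell$ only for these. The implied constants are absolute.*

*Proof.* We maintain numbers $\tau_{\rm low}\le h_*$ and $\tau_{\rm up}$, and a point $\bar u$ with $h_i(\bar u)\le\tau_{\rm up}+\epsilon_i$ for all $i$. Start with

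$$\bar u:=0,\qquad\tau_{\rm up}:=\max_i\tilde h_i(0),\qquad\tau_{\rm low}:=\tau_{\rm up}-LR.$$

These choices are valid by (1.2).

While $\Delta:=\tau_{\rm up}-\tau_{\rm low}>LR/\kappa$, set $\tau:=\tau_{\rm low}+\Delta/3$ and $\rho:=\Delta/(6L)$, and repeat Procedure 4.1 until a run is conclusive. If that run stops at Step 2, set $\tau_{\rm low}:=\tau$. Otherwise take its output as $\bar u$ and set $\tau_{\rm up}:=\tau+\Delta/3$. By Lemma 4.2(i) the invariants are preserved, and in both cases $\Delta$ is multiplied by $2/3$.

By Lemma 4.2(ii,iii), each such stage takes $O(N(R/\rho)^{2/3}+(R/\rho)^2)$ expected calls and $O((R/\rho)^2)$ expected subproblems. The ratios $R/\rho$ grow by the factor $3/2$ from stage to stage and stay below $6\kappa$. Summing the geometric series completes the proof. ∎

## 5. Lower bounds

In this section $C$ is the ball of radius $R$, and a call to oracle $i$ has a *price* $p_i>0$. A method may be randomized, and may query and return arbitrary points of $C$. By scaling, we take $R=L_i=1$ in the proofs.

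### 5.1. Hidden sequences

We use the familiar progress argument for chain-like functions (cf. [CJJS21, section 5]), in a form that allows for prices and inexact answers.

Fix an integer $T\ge1$, a threshold $\eta>0$, and a nonempty set $I$ of oracles with total price $P:=\sum_{i\in I}p_i$. Take $T$ disjoint sets of $B$ coordinates each, which requires $m\ge TB$. For $t=1,\dots,T$, choose $\sigma_t$ uniformly from the $t$th set, and choose $j_t\in I$ with $\Pr(j_t=i)=p_i/P$. All these choices are independent. Write $\omega_t:=(\sigma_t,j_t)$.

Call a point $u$ *$t$-blind* if $|u_{\sigma_s}|\le\eta$ for all $s>t$. A family of instances and oracles indexed by $\omega$ is *sequential* if, for each $t=0,\dots,T-1$, there are maps $\mathcal A_t$ and $\mathcal A_t'$ such that, at every $t$-blind $u$, oracle $i$ answers

$$\mathcal A_t(i,u,\omega_1,\dots,\omega_t)\ \text{ if }i\ne j_{t+1},\qquad\mathcal A_t'(u,\omega_1,\dots,\omega_{t+1})\ \text{ if }i=j_{t+1}.$$

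**Lemma 5.1.** *Let $Q:=TP/16$ and $B\ge12T\eta^{-2}(1+Q/\min_ip_i)$. Suppose that, on every member of a sequential family, a method returns a point with $|u_{\sigma_T}|>\eta$ with probability at least $2/3$. Then its expected cost on some member is at least $TP/48$.*

*Proof.* Fix the random choices of the method, and halt it just before its cost would exceed $Q$. We show that, for random $\omega$, it returns a point with $|u_{\sigma_T}|>\eta$ with probability at most $1/3$. It then follows that the original method spends more than $Q$ with probability at least $1/3$, which proves the lemma.

Extend $\mathcal A_t$ and $\mathcal A_t'$ arbitrarily to all arguments, and consider a simulated run with a counter $t$, initially $0$. A call with $i\ne j_{t+1}$ is answered by $\mathcal A_t$. A call with $i=j_{t+1}$ is answered by $\mathcal A_t'$, after which $t$ increases by $1$. Once $t=T$, the true oracles are used. Call a queried or returned point *lucky* if it is not $t$-blind for the current $t$. The simulated and true runs agree up to the first lucky point.

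In the simulated run, the event that the $n$th point is produced at counter value $t$, and the point itself on that event, are determined by $j_1,\dots,j_T$ and $\sigma_1,\dots,\sigma_t$. A point of the unit ball has at most $\eta^{-2}$ coordinates that exceed $\eta$ in absolute value. So each point is lucky with probability at most $T/(\eta^2B)$. There are at most $1+Q/\min_ip_i$ points. Hence some point is lucky with probability at most $1/12$.

If no point is lucky and the output has $|u_{\sigma_T}|>\eta$, then the counter has reached $T$. Let *stage* $t$ consist of the calls made at counter value $t-1$. Call the stage *short* if it is completed at cost at most $P/8$.

Given $\omega_1,\dots,\omega_{t-1}$, consider the calls the method would make in stage $t$ if all of them were answered by $\mathcal A_{t-1}$. This sequence does not depend on $j_t$, and the stage follows it until the first call to oracle $j_t$. The distinct oracles reached within cost $P/8$ have total price at most $P/8$. So the stage is short with probability at most $1/8$.

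By Markov's inequality, the probability of at least $T/2$ short stages is at most $1/4$. With fewer short stages, reaching $T$ would cost more than $Q$. The total probability is therefore at most $1/12+1/4=1/3$. ∎

### 5.2. Exact oracles

The two constructions below are versions of the chain of [CJJS21] and of the classical example of [NeY83]. What we add is the dependence on prices and on unequal tolerances.

**Theorem 5.2.** *Fix $\kappa_i\ge4$ and $p_i>0$ for $i=0,\dots,N$, and let $m$ be large enough in terms of these data. Suppose that a method attains (1.3) with probability at least $2/3$ on every feasible instance with exact oracles. Then its expected cost on some such instance is at least*

$$10^{-3}\max\Big\{S,\ \max_{0\le i\le N}p_i\kappa_i^2\Big\},\qquad\text{where }S:=\max_{1\le i\le N}\ \kappa_i^{2/3}\sum_{j\ge1:\ \kappa_j\ge\kappa_i}p_j.$$

*Proof.* Each nonzero function below is the maximum of $0$ and some affine pieces $g_t$. Its oracle returns the first maximal piece in the order $0,g_1,g_2,\dots$. Functions that are not specified are zero.

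(a) Let $\kappa$ be one of $\kappa_1,\dots,\kappa_N$, and set

$$I:=\{j\ge1:\kappa_j\ge\kappa\},\qquad T:=\lfloor(\kappa/4)^{2/3}\rfloor,\qquad\eta:=T^{-3/2}/8.$$

With the convention $u_{\sigma_0}:=T^{-1/2}$, define

$$g_t(u):=\tfrac12(u_{\sigma_{t-1}}-u_{\sigma_t})-\eta,\qquad h_i:=\max\big(\{0\}\cup\{g_t:j_t=i\}\big)\quad(i\in I).$$

The unit vector with $u_{\sigma_t}=T^{-1/2}$ for all $t$ is feasible. At a $t$-blind point, $g_s\le0$ for all $s\ge t+2$, so these pieces are never returned. The piece $g_{t+1}$ belongs only to oracle $j_{t+1}$. Thus the family is sequential.

A point that satisfies (1.3) has $g_t\le1/\kappa$ for all $t$. Summing these inequalities gives

$$u_{\sigma_T}\ge T^{-1/2}-2T/\kappa-2T\eta\ge T^{-1/2}/4>\eta.$$

Lemma 5.1 yields the bound $TP/48\ge10^{-3}\kappa^{2/3}P$.

(b) Fix $i\in\{0,\dots,N\}$. Set $\kappa:=\kappa_i$, $I:=\{i\}$, $T:=\lfloor\kappa^2/9\rfloor$ and $\eta:=1/(2\kappa T)$. Let $h_i:=g$, where

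$$g_t(u):=3/\kappa-u_{\sigma_t}-2\eta t,\qquad g:=\max\{0,g_1,\dots,g_T\}.\tag{5.1}$$

The point with $u_{\sigma_t}=3/\kappa$ for all $t$ and all other coordinates zero lies in $C$ and has $g=0$. At a $t$-blind point, $g_s\le g_{t+1}$ for all $s\ge t+2$, so the family is sequential.

A point that satisfies (1.3) has $g_T\le1/\kappa$, and hence $u_{\sigma_T}\ge1/\kappa>\eta$. Lemma 5.1 yields the bound $Tp_i/48\ge10^{-3}p_i\kappa^2$. ∎

To compare this with Theorem 3.5, note that the constraints with $\kappa_j^{2/3}\ge x$ have total price at most $\min\{S/x,\ S/\kappa_{\min}^{2/3}\}$, where $\kappa_{\min}$ and $\kappa_{\max}$ are the extreme values of $\kappa_1,\dots,\kappa_N$. Integrating over $0<x\le\kappa_{\max}^{2/3}$ gives

$$\sum_{i\ge1}p_i\kappa_i^{2/3}\le S\,[1+\ln(\kappa_{\max}/\kappa_{\min})].$$

Also, $\sum_i\theta_ip_i\kappa_i^2\le\max_ip_i\kappa_i^2$. So for $\alpha=1/3$ and every price vector, the expected cost of Algorithm 3.4 is within a factor

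$$O\big(J\ln(NJ)\,[1+\ln(\kappa_{\max}/\kappa_{\min})]\big)$$

of the lower bound.

The instances in (a), and those in (b) with $i\ge1$, have $h_*=0$. With equal tolerances and unit prices they give the bound $\Omega(N\kappa^{2/3}+\kappa^2)$ of [CJJS21] for the problem of section 4. Hence Theorem 4.3 is sharp up to an absolute constant for $\kappa\ge4$ and large $m$.

### 5.3. The cost of reported feasibility

**Theorem 5.3.** *Let $N\ge2$ and $\kappa\ge4$. Consider the instances with $L_i=L$ and $h_*\le-LR/\kappa$ whose oracles have fixed values and errors $\epsilon_i\le4LR/\kappa$.*

(i) *A point $\bar u\in C$ with $h_i(\bar u)\le\epsilon_i$ for all $i\ge1$ can be found with $O(N\kappa^{2/3}+\kappa^2)$ expected calls.*

(ii) *Let $m$ be large enough in terms of $N$ and $\kappa$. Suppose that, on every such instance, a method finds a point with $\tilde h_i(\bar u)\le0$ for all $i\ge1$ with probability at least $2/3$. Then on some such instance it makes at least $10^{-3}N\kappa^2$ calls in expectation.*

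*Proof.* (i) Apply Theorem 4.3.

(ii) Take $I:=\{1,\dots,N\}$, unit prices, and $T$, $\eta$, $g_t$, $g$ as in part (b) above. Let $h_i:=g-1/\kappa$ for *all* $i\in I$, so that $h_*=-1/\kappa$. Let $t(u)$ be the least $t$ with $g_t(u)>1/\kappa$, if there is one. At $u$, oracle $i$ returns the following piece of $g$, lowered by $1/\kappa$:

- the first maximal piece, if $g(u)>4/\kappa$;
- the piece $g_{t(u)}$, if $g(u)\le4/\kappa$, $t(u)$ exists and $j_{t(u)}=i$;
- the piece $0$ in all other cases.

These oracles have fixed values and satisfy (1.2) with $\epsilon_i=4/\kappa$.

Let $u$ be $t$-blind with $t<T$. For $s>t$, (5.1) gives

$$1/\kappa<3/\kappa-\eta-2\eta T\le g_s(u)<4/\kappa.$$

By the upper bound, $\sigma_1,\dots,\sigma_t$ determine whether the first case occurs, and the answer in that case. By the lower bound, $t(u)\le t+1$, so $\sigma_1,\dots,\sigma_t$ also determine $t(u)$. Outside the first case, if $t(u)\le t$, the answer is determined by $\omega_1,\dots,\omega_t$. If $t(u)=t+1$, oracle $j_{t+1}$ uses $g_{t+1}$ and all the others use $0$. Hence the family is sequential.

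If all the reported values at $u$ are nonpositive, then $g(u)\le4/\kappa$ and $t(u)$ does not exist. Thus $g_T(u)\le1/\kappa$, and so $u_{\sigma_T}>\eta$. Lemma 5.1 yields the bound $TN/48\ge10^{-3}N\kappa^2$. ∎

Part (ii) applies to any method that must end phase 1 by observing nonpositive constraint values, no matter how it samples the constraints. Our methods avoid this bound because they certify an average of iterates by convexity, without asking the oracles to approve it.

## 6. Column generation for LP problems

Consider the linear programming (LP) problem

$$\min\ c\lambda\quad\text{s.t.}\quad A\lambda\ge b,\ \lambda\ge0,\tag{6.1}$$

with $c>0$ as in [Kiw08, section 5], and with $b$ and all columns $A_j$ nonzero. Let the columns be partitioned into families $I_1,\dots,I_N$, each with its own pricing routine. The dual problem, restricted to a ball, has the form (1.1) with

$$C:=\{u\ge0:|u|\le R\},\qquad f(u):=-ub,\qquad h_i(u):=\max_{j\in I_i}(uA_j-c_j).$$

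Given $u$, routine $i$ returns a column $j\in I_i$ with $uA_j-c_j\ge h_i(u)-\epsilon_i$. Thus (1.2) holds with $L_i=\max_{j\in I_i}|A_j|$. Oracle $0$ returns $f$ itself, so $L_0=|b|$ and $\epsilon_0=0$. Since $u=0$ is feasible, Algorithm 3.4 always returns a point.

Let $\hat I$ be the set of columns generated by Algorithm 3.4. Let $\hat\lambda$ minimize

$$\pi(\lambda):=c\lambda+R\,|(b-A\lambda)_+|$$

over the vectors $\lambda\ge0$ supported on $\hat I$. A minimizer exists because $c>0$, and finding it takes no further pricing calls.

**Theorem 6.1.** *The expected number of calls to pricing routine $i$ is bounded by (1.4). With probability at least $1-\alpha$,*

$$\pi(\hat\lambda)\le\pi(\lambda)+\Delta(\lambda)\quad\text{for all }\lambda\ge0,\qquad\text{where }\Delta(\lambda):=\delta_0+\sum_{i=1}^N(\epsilon_i+\delta_i)\sum_{j\in I_i}\lambda_j.\tag{6.2}$$

*If (6.1) has a solution $\lambda^*$ and a dual solution $u^*$ with $|u^*|\le R/2$, then (6.2) implies*

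$$c\hat\lambda\le c\lambda^*+\Delta(\lambda^*)\qquad\text{and}\qquad|(b-A\hat\lambda)_+|\le2\Delta(\lambda^*)/R.$$

*Proof.* The count is Theorem 3.5(iii). We have $\pi(\lambda)=\max_{u\in C}[c\lambda+u(b-A\lambda)]$. The function in brackets is affine in each argument and $C$ is compact, so the minimax theorem [Roc70, Cor. 37.3.2] gives

$$\pi(\hat\lambda)=\max\{ub:u\in C,\ uA_j\le c_j\text{ for }j\in\hat I\}.$$

This maximum is at most $-\tau_{\rm low}$. For the initial $\tau_{\rm low}$ this holds because $\tau_{\rm low}\le\min_Cf$, and for later values it follows from Theorem 3.3(i).

With probability at least $1-\alpha$, (3.3) holds. Then, for every $\lambda\ge0$,

$$\pi(\hat\lambda)\le\bar ub+\delta_0\le\bar uA\lambda+R|(b-A\lambda)_+|+\delta_0\le\pi(\lambda)+\Delta(\lambda).$$

For the last claim, take $\lambda=\lambda^*$ and use

$$c\hat\lambda\ge u^*A\hat\lambda\ge c\lambda^*-|u^*|\,|(b-A\hat\lambda)_+|.\qquad∎$$

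Thus the error of a pricing routine enters the guarantee only in proportion to the use of its columns in an optimal solution. We have not tried to optimize the numerical constants, and we have not tested the methods computationally.
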